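# Optimal Rates Against a Hustler in Repeated Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated finite zero-sum games with payoffs in $[0,1]$, in which a player knows the game and her opponent's possible execution skill levels, but not his actual level. When higher levels can imitate lower ones, we give a strategy that observes only its own payoffs and, over a known horizon of $T$ rounds, earns in expectation at least the known-skill value minus $5.5\sqrt T$, however many actions and skill levels there are. When the levels form $w$ such chains and $T\ge w$, the optimal worst-case loss is of order $\sqrt{wT}$, or $\sqrt{T\log(2w)}$ if the opponent's actions are observed.

## 1 Introduction

The best way to play against an opponent often depends on how accurately he can carry out his plans. In billiards, leaving an opponent a long shot is sound against a novice and costly against an expert. Watching him may not settle which he is, because an expert can miss on purpose.

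This behavior, called hustling, was modeled in [Archibald and Shoham, 2011]. The main theorem there gives a strategy that secures, as a limiting average, the value the player could secure if she knew her opponent's skill. It is proved for $2\times2$ games with symmetric execution noise and observed actions, and an extension to larger games is sketched. It gives no rate. No-regret learning supplies rates for all finite games, but they grow with the number of actions. Discretizing the skill levels removes that dependence at the price of a worse rate in $T$ (Section 4.2).

Our main result is that neither price has to be paid. Whenever skill levels are ordered by imitation, a simple strategy loses at most $5.5\sqrt T$ in expectation over $T$ rounds, in any finite game with payoffs in $[0,1]$. It never sees the opponent's actions, and it remembers only the round number and its total payoff. We extend the result to partially ordered skills and unknown horizons, and prove worst-case lower bounds of matching order. In the original noise model we show that every finite game has optimal loss either zero or of order $\sqrt T$. We close with related work and some open questions.

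## 2 Comparing execution skill

Following [Bowling and Veloso, 2004] and [Archibald and Shoham, 2011], we identify a skill level with the set of distributions over executed actions that a player can produce. One level can imitate another when its set contains the other's. For example, a darts player with small Gaussian error can imitate one with large Gaussian error by randomizing his aim.

Imitation is the only feature of skill that our upper bounds use. The noise may be asymmetric, it may differ between actions, and it need not vary continuously with the level.

Some levels cannot be compared. A left-handed and a right-handed billiards player find different shots awkward, so neither may be able to imitate the other. Each style still has its own scale from novice to expert. We will see that the number of scales governs the worst-case cost of not knowing the opponent. The number of levels on each scale does not enter.

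## 3 Skill models in the stage game

### 3.1 Preliminaries

The *stage game* has finite action sets $A_1,A_2$ of sizes $m_1,m_2$ and a payoff function $u:A_1\times A_2\to[0,1]$, extended bilinearly. Player 1 (she) receives $u$, and player 2 (he) receives $-u$. We write $\Delta(Y)$ for the set of distributions on $Y$.

### 3.2 Modeling skill

**Definition 3.1.** *A* skill model *is a family $(K_x)_{x\in X}$ of nonempty closed convex subsets of $\Delta(A_2)$. The* value *at skill $x$ is*
$$v(x)=\max_{p\in\Delta(A_1)}\min_{q\in K_x}u(p,q)=\min_{q\in K_x}\max_{p\in\Delta(A_1)}u(p,q).$$
*Optimal choices of $p$ in the first expression and $q$ in the second are called* safety strategies.

**Definition 3.2.** *A set $C\subseteq X$ is a* chain *if for all $x,x'\in C$ either $K_x\subseteq K_{x'}$ or $K_{x'}\subseteq K_x$. The* width *of the model is the least number of chains that cover $X$. A model of width one is* ordered.

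The model of Archibald and Shoham, which we call the *symmetric model*, has $m_2\ge2$ and levels $\kappa\in[1/m_2,1]$. Level $\kappa$ allows the mixtures whose coordinates all lie between $\frac{1-\kappa}{m_2-1}$ and $\kappa$. If $\bar q$ is uniform on $A_2$ and $\lambda=\frac{m_2\kappa-1}{m_2-1}\in[0,1]$, this set is
$$K_\lambda=(1-\lambda)\bar q+\lambda\Delta(A_2).\tag{1}$$
These sets increase with $\lambda$, so the symmetric model is ordered.

### 3.3 The effect of ordering

Within a chain, player 1 can pursue a target payoff without knowing which level she faces.

**Lemma 3.3.** *For every chain $C$ there is a map $\alpha:\mathbb R\cup\{\infty\}\to\Delta(A_1)$ such that*
$$u(\alpha(\theta),q)\ge\theta\quad\text{whenever }x\in C,\ q\in K_x\text{ and }\theta\le v(x).\tag{2}$$

*Proof.* Fix $\theta$. For each $x\in C$ with $v(x)\ge\theta$, the set $\{p:u(p,q)\ge\theta\text{ for all }q\in K_x\}$ is nonempty and compact. These sets are nested, so they have a common point, which we take as $\alpha(\theta)$. If there is no such $x$, choose $\alpha(\theta)$ arbitrarily. □

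We call $\alpha$ a *ladder* for $C$. In the symmetric model, $\alpha(\theta)$ can be taken to be a safety strategy against the highest skill whose value is at least $\theta$.

## 4 Repeated games with unknown skill

We now repeat the game. Player 2 has a fixed skill $x$. Player 1 knows the stage game and the skill model, but does not know $x$ and has no prior over it.

### 4.1 Preliminaries

In round $t$ the players choose $p_t\in\Delta(A_1)$ and $q_t\in K_x$. Actions $a_1^t\sim p_t$ and $a_2^t\sim q_t$ are drawn independently, and player 1 receives $r_t=u(a_1^t,a_2^t)$. Let $S_t=r_1+\dots+r_t$.

Player 2's behavioral strategy $\sigma_2$ may depend on all past actions. Under *payoff monitoring*, player 1's strategy $\sigma_1$ depends only on her own past actions and payoffs. Under *action monitoring* it may also depend on his past actions.

**Definition 4.1.** *The* loss *of $\sigma_1$ over $T$ rounds is*
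$$L_T(\sigma_1)=\sup_{x\in X}\ \sup_{\sigma_2}\ \big(Tv(x)-E[S_T]\big),$$
*where $\sigma_2$ ranges over the strategies available at skill $x$.*

If $x$ were known, the safety strategies would make $Tv(x)$ the value of the $T$-round game. The loss is therefore the cost of not knowing $x$, with every form of hustling allowed.

### 4.2 Bounds from no-regret learning

The safety strategy against the true skill is a fixed mixture that earns at least $v(x)$ per round in expectation. Any bound on regret against fixed mixtures is thus a bound on the loss. This gives $O(\sqrt{T\log m_1})$ under action monitoring [Freund and Schapire, 1999] and $O(\sqrt{m_1T})$ under payoff monitoring [Audibert and Bubeck, 2009].

In an ordered model, the same algorithms can be run on the $h$ mixtures $\alpha(0),\alpha(1/h),\dots,\alpha(1-1/h)$. One of these guarantees $v(x)-1/h$, so $m_1$ is replaced by $h$ at an extra cost of $T/h$. The table compares the resulting bounds for ordered models with ours.

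| Method | Action monitoring | Payoff monitoring |
|---|---|---|
| No-regret learning on actions | $O(\sqrt{T\log m_1})$ | $O(\sqrt{m_1T})$ |
| No-regret learning on a grid | $O(\sqrt{T\log T})$ | $O(T^{2/3})$ |
| Theorem 4.3 | $5.5\sqrt T$ | $5.5\sqrt T$ |

### 4.3 From known to unknown skill

#### An informal analysis

Suppose player 1 keeps an *aspiration* $\theta$, equal to her average payoff so far plus a small bonus, and plays $\alpha(\theta)$.

When $\theta>v(x)$, the ladder promises nothing. But then her average payoff is already at least $v(x)$ minus the bonus. A hustler can inflate her aspiration only by paying her.

When $\theta\le v(x)$, the ladder delivers at least $\theta$ in expectation. This exceeds her current average, so the average drifts upward. The bonus must make that drift strong enough to overcome bad luck.

#### Why a bonus is needed

Consider the following game under the symmetric model.

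| | L | R |
|---|---|---|
| Bold | 1 | 0 |
| Safe | 1/4 | 1/4 |

Figure 1: Payoffs to player 1

The value at skill $\kappa$ is $\max\{1-\kappa,1/4\}$. One ladder plays Bold when $\theta>1/4$ and Safe otherwise. Suppose player 1 uses no bonus and $\kappa=1/2$, so that the value is $1/2$. With probability at least $1/2$ her first payoff is at most $1/4$. She then plays Safe forever, so her loss is at least $(T-1)/8$.

#### A strategy with a guarantee

**Definition 4.2.** *Fix a cover of $X$ by $w$ chains, with ladders $\alpha_1,\dots,\alpha_w$, and a horizon $T$. Put*
$$N=T/w,\qquad b_n=N^{1/4}n^{-3/4}.$$
*If a chain has been used in $n\ge1$ rounds, with average payoff $\bar y$ in those rounds, its* aspiration *is $\bar y+3b_n$ and its* index *is $\bar y+\frac92b_n$. Both are infinite for an unused chain. In each round the* aspiration strategy *uses the first chain $k$ of largest index and plays $\alpha_k(\theta)$, where $\theta$ is that chain's aspiration.*

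In an ordered model the index plays no role, and after $t\ge1$ rounds player 1 plays
$$\alpha\!\left(\frac{S_t+3(Tt)^{1/4}}{t}\right).$$

**Theorem 4.3.** *Consider any finite stage game with payoffs in $[0,1]$ and any skill model of finite width $w$.*

1. *Under payoff monitoring, the aspiration strategy for horizon $T$ has $L_T\le8\sqrt{wT}$. If $w=1$, it has $L_T\le5.5\sqrt T$.*
2. *Under payoff monitoring, a single strategy has $L_T\le28\sqrt{wT}$ for every $T$. For every $x$ and $\sigma_2$, it also ensures $\liminf_T S_T/T\ge v(x)$ almost surely.*
3. *Under action monitoring, for each $T$ there is a strategy with $L_T\le5.5\sqrt T+\sqrt{(T\ln w)/2}$.*

The proof separates the effect of the opponent from the effect of luck. For real numbers $\xi_1,\dots,\xi_T$, which will represent luck, define
$$M_s=\sum_{j=s+1}^{T}\frac{\xi_j}{j},\qquad Z^{\pm}=\max\Big\{0,\ \max_{1\le s\le T}\big(\pm M_s-\tfrac12b_s\big)\Big\}.$$
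The first lemma is deterministic. It places no condition on payoffs received while the aspiration is too high, beyond their range.

**Lemma 4.4.** *Let $N\ge16$, $v\in[0,1]$ and $1\le n\le T$. Let $y_1,\dots,y_n\in[0,1]$ have running averages $\bar y_j$, and put $\theta_j=\bar y_j+3b_j$ and $\theta_0=\infty$. Suppose that for $1\le j\le n$,*
$$\theta_{j-1}\le v\quad\Longrightarrow\quad y_j\ge\theta_{j-1}-\xi_j.\tag{3}$$
*Then $v-\bar y_n\le\frac92b_n+Z^++Z^-$. If $n=T$, then $v-\bar y_T\le4b_T+Z^+$.*

*Proof.* If $\theta_n>v$, then $v-\bar y_n<3b_n$ and both claims hold. Assume $\theta_n\le v$.

Let $g_j=3N^{1/4}\big(j^{1/4}-(j-1)^{1/4}\big)$. With the convention $0\cdot\theta_0=0$,
$$j\theta_j=(j-1)\theta_{j-1}+y_j+g_j.\tag{4}$$
By the mean value theorem,
$$\frac{g_j}{j}\ge\tfrac34N^{1/4}j^{-7/4}\ge b_j-b_{j+1}.\tag{5}$$

Let $s\ge1$ be the least index such that $\theta_s,\dots,\theta_n$ are all at most $v$. Then $\theta_{s-1}>v$, so (4) gives
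$$\theta_s\ge v-\frac1s+\frac{g_s}{s}.$$
For $s<j\le n$, (3) and (4) give
$$\theta_j-\theta_{j-1}=\frac{y_j-\theta_{j-1}+g_j}{j}\ge\frac{g_j-\xi_j}{j}.$$
Adding these inequalities and using (5),
$$\theta_n\ge v-\frac1s+b_s-b_{n+1}-(M_s-M_n).$$
Since $sb_s=(Ns)^{1/4}\ge2$, we have $1/s\le b_s/2$. Also $b_{n+1}\le b_n$. Hence $v-\theta_n\le b_n+Z^+-M_n$, that is,
$$v-\bar y_n\le4b_n+Z^+-M_n.$$
The two claims follow from $-M_n\le Z^-+b_n/2$ and $M_T=0$. □

The second lemma controls luck at all time scales at once, with no logarithmic factor.

**Lemma 4.5.** *Suppose $(\xi_j)$ is adapted to a filtration and that, conditionally on the past, each $\xi_j$ has mean zero and lies in an interval of length one. Then $E[Z^+]$ and $E[Z^-]$ are each at most $\frac32N^{-1/2}$.*

*Proof.* By symmetry it suffices to treat $Z^+$. Put $\nu=\sqrt{\pi/8}$. The first two steps are a standard comparison with Gaussian noise.

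[**Step 1**] Let $\xi$ have mean zero and lie in $[-\beta,1-\beta]$, and let $\gamma$ be standard normal with density $\varphi$. We claim that $Ef(\xi)\le Ef(\nu\gamma)$ for every convex Lipschitz $f$.

If $\beta\in\{0,1\}$, then $\xi=0$ and this is Jensen's inequality. Otherwise choose $z$ with $P(\gamma>z)=\beta$, and let $I=1\{\gamma>z\}$. Bounding $f$ by its chord on $[-\beta,1-\beta]$ gives $Ef(\xi)\le Ef(I-\beta)$. Direct integration gives
$$E[\nu\gamma\mid I]=c\,(I-\beta),\qquad c=\frac{\nu\varphi(z)}{\beta(1-\beta)}=\frac{e^{-z^2/2}}{4\beta(1-\beta)}.$$
Now $4\beta(1-\beta)=1-(1-2\beta)^2$ is the probability that a standard planar Gaussian falls outside the square $[-|z|,|z|]^2$. This is at most $e^{-z^2/2}$, the probability that it falls outside the inscribed disc. So $c\ge1$.

The function $a\mapsto Ef(a(I-\beta))$ is convex and minimized at $0$, so it is nondecreasing for $a\ge0$. With conditional Jensen, this gives
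$$Ef(I-\beta)\le Ef(c(I-\beta))\le Ef(\nu\gamma).$$

[**Step 2**] The quantity $Z^+$ is a convex Lipschitz function of $(\xi_1,\dots,\xi_T)$. Take fresh independent standard normals $\gamma_j$, and replace $\xi_j$ by $\nu\gamma_j$ in the order $j=T,T-1,\dots,1$. At each replacement, condition on the past of $\xi_j$ and on the Gaussians already inserted. Step 1 shows that the expectation does not decrease.

After all replacements, $(M_s)_s$ has the law of $(\nu W(\tau_s))_s$, where $W$ is standard Brownian motion and $\tau_s=\sum_{j=s+1}^Tj^{-2}\le1/s$. Since $b_s\ge N^{1/4}\tau_s^{3/4}$,
$$E[Z^+]\le E\sup_{\tau\ge0}\Big(\nu W(\tau)-\tfrac12N^{1/4}\tau^{3/4}\Big)=\frac{4\nu^3}{\sqrt N}\,E\sup_{\tau\ge0}\big(W(\tau)-\tau^{3/4}\big).$$
The equality comes from rescaling time by $16\nu^4/N$. Note that $4\nu^3<1$.

[**Step 3**] For $\mu>0$, the variable $\sup_\tau(W(\tau)-\mu\tau)$ is exponential with rate $2\mu$ [Karatzas and Shreve, 1991, Section 3.5]. For $a\ge0$, the positive part of $\sup_\tau(W(\tau)-a-\mu\tau)$ therefore has mean $e^{-2\mu a}/(2\mu)$.

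The concave function $\tau^{3/4}$ lies above its chords. It is at least $\tau$ on $[0,1]$, and at least $\frac8{15}8^i+\frac7{15}2^{-i}\tau$ on $[16^i,16^{i+1}]$ for each integer $i\ge0$. Summing over these lines,
$$E\sup_{\tau\ge0}\big(W(\tau)-\tau^{3/4}\big)\le\frac12+\frac{15}{14}\sum_{i\ge0}2^i\exp\Big(-\frac{112}{225}4^i\Big).$$
The first two terms of the series are below $0.61$ and $0.28$, and the rest total less than $0.01$. The right side is thus below $3/2$. □

*Proof of Theorem 4.3.* Fix $x$ and $\sigma_2$, write $v=v(x)$, and let $k^*$ be a chain containing $x$.

[**Part 1**] We will prove the stronger statement
$$E\Big[\max_{0\le t\le T}(tv-S_t)\Big]\le8\sqrt{wT}.\tag{6}$$
If $N<16$, then $T<4\sqrt{wT}$, and both (6) and the bound for $w=1$ are trivial. Assume $N\ge16$.

If the $j$th use of chain $k^*$ occurs in round $t\le T$, put $y_j=r_t$ and $\xi_j=u(p_t,q_t)-r_t$. If there is no $j$th use, put $\xi_j=0$. Whether round $t$ is the $j$th use is determined before that round. So, given the history before the $j$th use, $\xi_j$ has mean zero and lies in an interval of length one. Thus Lemma 4.5 applies. The ladder property (2) gives (3), so Lemma 4.4 applies as well.

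If $w=1$, the chain is used in every round and $N=T$. The two lemmas give
$$Tv-E[S_T]\le4Tb_T+T\,E[Z^+]\le4\sqrt T+1.5\sqrt T.$$

For general $w$, let $Z=Z^++Z^-$. By Lemma 4.4 the index of $k^*$ never falls below $v-Z$. Hence every chain has index at least $v-Z$ whenever it is selected.

Fix $t\le T$, and suppose chain $k$ is used $n_k$ times in the first $t$ rounds, with total payoff $R_k$. If $n_k\ge2$, its index just before the last of these uses shows that
$$R_k\ge(n_k-1)(v-Z)-\tfrac92\big(N(n_k-1)\big)^{1/4}.$$
Therefore
$$n_kv-R_k\le1+n_kZ+\tfrac92(Nn_k)^{1/4},$$
and this also holds when $n_k\le1$. Summing over $k$, and using concavity and $\sum_kn_k\le wN$,
$$tv-S_t\le w+TZ+\tfrac92\sqrt{wT}.$$
The right side does not depend on $t$. We have $w\le\frac14\sqrt{wT}$ because $N\ge16$, and $T\,E[Z]\le3\sqrt{wT}$ by Lemma 4.5. This proves (6).

[**Part 2**] For $i=0,1,\dots$, run a fresh aspiration strategy with horizon $2^i$ in rounds $2^i,\dots,2^{i+1}-1$. Let $D_i\ge0$ be the maximum in (6), computed within that block. After any history, player 2's continuation is again a strategy of skill $x$, so $E[D_i]\le8\sqrt{w2^i}$. For every $T$,
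$$Tv-S_T\le\sum_{i:\,2^i\le T}D_i.\tag{7}$$
The right side has mean at most $8\sqrt{wT}/(1-2^{-1/2})<28\sqrt{wT}$.

Also, $\sum_i2^{-i}D_i$ has finite mean, so $2^{-i}D_i\to0$ almost surely. On that event the right side of (7) is $o(T)$.

[**Part 3**] Player 1 simulates one copy of the single-chain strategy for each chain, each with $N=T$. In every round, copy $k$ proposes a mixture $p_t^k$ and is credited with $y_t^k=u(p_t^k,a_2^t)$, which she can compute. Lemmas 4.4 and 4.5 apply to copy $k^*$ with $\xi_t=u(p_t^{k^*},q_t)-y_t^{k^*}$, and give
$$E\sum_{t\le T}y_t^{k^*}\ge Tv-5.5\sqrt T.$$

She plays $\sum_k\rho_t^kp_t^k$, where the weights $\rho_t^k$ sum to one and are proportional to $\exp(\eta\sum_{s<t}y_s^k)$, with $\eta=\sqrt{8\ln w/T}$. For every sequence of vectors $y_t\in[0,1]^w$, these weights satisfy
$$\sum_t\sum_k\rho_t^ky_t^k\ge\max_k\sum_ty_t^k-\sqrt{(T\ln w)/2}$$
[Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. The left side has mean $E[S_T]$, which completes the proof. □

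The next two corollaries address discounting and changing skill, both proposed as future work by Archibald and Shoham.

**Corollary 4.6.** *Let player 1 use the strategy of Theorem 4.3(2), and let player 2 always play a safety strategy for his skill $x$. For every $x$, this pair is*

- *a $28\sqrt{w/T}$-equilibrium for the average payoff over $T$ rounds;*
- *a $28\sqrt{w(1-\delta)}$-equilibrium for the discounted payoff $(1-\delta)\sum_t\delta^{t-1}r_t$, where $0<\delta<1$;*
- *an exact equilibrium for the limiting average payoff.*

*Proof.* Player 2 holds every strategy of player 1 to at most $v(x)$ per round in expectation. It remains to show that her strategy guarantees $v(x)$ up to the stated error. The first and third claims are Theorem 4.3(2). For the second, use
$$(1-\delta)\sum_{t\ge1}\delta^{t-1}(v(x)-r_t)=(1-\delta)^2\sum_{T\ge1}\delta^{T-1}(Tv(x)-S_T),$$
together with $(1-\delta)\sum_T\delta^{T-1}\sqrt T\le(1-\delta)^{-1/2}$, which is Jensen's inequality. □

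**Corollary 4.7.** *In an ordered model, let player 2 have skill $x_t$ in round $t$. Suppose the sequence is fixed in advance and $\sum_{t<T}|v(x_{t+1})-v(x_t)|\le V$, where $T$ and $V\in(0,T]$ are known. Under payoff monitoring, player 1 can ensure*
$$\sum_{t\le T}v(x_t)-E[S_T]\le11\sqrt T+13V^{1/3}T^{2/3}.$$

*Proof.* We use restarts, as in [Besbes *et al.*, 2014]. Split the rounds into blocks of length $B=\min\{T,\lceil(T/V)^{2/3}\rceil\}$, the last possibly shorter, and run the aspiration strategy afresh in each. Within a block, all of player 2's mixtures are available at the block's highest skill. The value at that skill differs from each $v(x_t)$ in the block by at most the block's variation. There are at most $2T/B$ blocks, so Theorem 4.3(1) bounds the total by $11T/\sqrt B+VB$. Finally, $T/\sqrt B\le\sqrt T+V^{1/3}T^{2/3}$ and $VB\le2V^{1/3}T^{2/3}$. □

Parts 1 and 2 of the theorem also hold for continuous payoffs on compact metric action spaces. Lemma 3.3 is unchanged, because $\Delta(A_1)$ is weakly compact. To avoid needing a measurable ladder, player 1 records a random bit with mean $r_t$ in place of $r_t$. Her aspirations then take countably many values, and the proof applies to the recorded payoffs. These have the same expectation as the true payoffs and, by the martingale strong law, the two running averages differ by $o(1)$ almost surely.

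### 4.4 Lower bounds

We first return to the symmetric model. Here the rate $\sqrt T$ is optimal in each individual game, unless knowledge of the opponent's skill is of no use at all.

**Theorem 4.8.** *For every finite game under the symmetric model, exactly one of the following holds.*

1. *Some mixture is a safety strategy for player 1 at every skill level. Playing it gives $L_T=0$ for all $T$.*
2. *There is a constant $c>0$, depending on the game, such that $c\sqrt T\le\inf_{\sigma_1}L_T(\sigma_1)\le5.5\sqrt T$ for all $T$, under either form of monitoring.*

*Proof.* The claim $L_T=0$ in the first case follows from the definition of the value, and it excludes the second case. With the parameter $\lambda$ of (1),
$$v(\lambda)=\max_p\Big[(1-\lambda)u(p,\bar q)+\lambda\min_{a\in A_2}u(p,a)\Big].$$
This is the maximum of $(1-\lambda)u(p,\bar q)+\lambda z$ over the fixed polytope of pairs $(p,z)$ with $p\in\Delta(A_1)$ and $0\le z\le u(p,a)$ for all $a$. So $v$ is convex and piecewise linear.

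Suppose $v$ is affine, and take $p$ optimal at $\lambda=1/2$. Its guarantee is an affine function of $\lambda$ that lies below $v$ and touches it at an interior point. The two therefore coincide, and the first case holds.

Otherwise the slope of $v$ jumps by some $J>0$ at a point $\lambda^*\in(0,1)$. Let $q^*=\bar q+\lambda^*d$ be a safety strategy for player 2 there, with $\bar q+d\in\Delta(A_2)$. Put
$$c_0=\min\Big\{\lambda^*,\ 1-\lambda^*,\ \frac J4\sqrt{\frac{1-\lambda^*}{2m_2}}\Big\},\qquad\varepsilon=\frac{c_0}{\sqrt T}.$$
Then $q^\pm=q^*\pm\varepsilon d$ belongs to $K_{\lambda^*\pm\varepsilon}$. Fix any $\sigma_1$ under action monitoring, and let $P^\pm$ be the law of the first $T$ rounds when player 2 always plays $q^\pm$.

Every coordinate of $q^-$ is at least $(1-\lambda^*)/m_2$, and $\sum_ad_a^2\le1$. The chain rule and the $\chi^2$ bound on relative entropy give
$$\mathrm{KL}(P^+\|P^-)\le T\sum_a\frac{(2\varepsilon d_a)^2}{q_a^-}\le\frac{4c_0^2m_2}{1-\lambda^*}.$$
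By Pinsker's inequality, $P^+$ and $P^-$ are within $J/4$ in total variation. Since $u(p_t,q^*)\le v(\lambda^*)$ and $|u(p_t,d)|\le1$,
$$E^+[r_t]+E^-[r_t]\le2v(\lambda^*)+\varepsilon\big(E^+u(p_t,d)-E^-u(p_t,d)\big)\le2v(\lambda^*)+\varepsilon J/2.$$
Convexity gives $v(\lambda^*+\varepsilon)+v(\lambda^*-\varepsilon)\ge2v(\lambda^*)+\varepsilon J$. The losses against the two opponents thus sum to at least $T\varepsilon J/2$, so one is at least $Jc_0\sqrt T/4$. The upper bound is Theorem 4.3(1). □

The game of Figure 1 falls under the second case. Our last theorem shows that the dependence on the width is also optimal. Its proof adapts the standard lower-bound arguments for bandits and expert advice [Auer *et al.*, 2002; Cesa-Bianchi and Lugosi, 2006].

**Theorem 4.9.** *For each $w\ge2$ there are a finite game with payoffs in $\{0,1\}$ and a skill model of width $w$ in which, for all $T$ and $\sigma_1$,*
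$$L_T(\sigma_1)\ge\begin{cases}\frac1{24}\min\{T,\sqrt{wT}\}&\text{under payoff monitoring,}\\[2pt]\frac1{24}\min\{T,\sqrt{T\ln w}\}&\text{under action monitoring.}\end{cases}$$

*Proof.* Let $A_1=\{1,\dots,w\}$, $A_2=\{0,1\}^w$ and $u(i,a)=a_i$. For $k\in A_1$ and $\varepsilon\in[0,1/2]$, let $K_{k,\varepsilon}$ consist of the distributions under which coordinate $k$ equals $1$ with probability at least $1/2+\varepsilon$. Each $k$ gives a chain, and the sets $K_{k,1/2}$ are pairwise incomparable, so the width is $w$. Clearly $v(k,\varepsilon)\ge1/2+\varepsilon$.

Let $P_k$ be the law of player 1's observations when all coordinates in all rounds are independent, coordinate $k$ has mean $1/2+\varepsilon$, and the others have mean $1/2$. Let $P_0$ be the law when all means are $1/2$. Put $\psi_t=\frac1w\sum_kP_k(a_1^t=k)$. The loss, averaged over $k$, is at least $\varepsilon\sum_t(1-\psi_t)$. It suffices to show $\psi_t\le3/4$ for the choices of $\varepsilon$ below.

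Write $\mathrm{kl}$ for binary relative entropy. For $\varepsilon\le1/6$, both $\mathrm{kl}(\frac12,\frac12+\varepsilon)$ and $\mathrm{kl}(\frac12+\varepsilon,\frac12)$ are at most $4\varepsilon^2$.

[**Case 1**] Under payoff monitoring, take $\varepsilon=\frac16\min\{1,\sqrt{w/T}\}$. If $n_k$ counts the plays of action $k$, the chain rule gives $\mathrm{KL}(P_0\|P_k)\le4\varepsilon^2E_0[n_k]$. Since $\sum_kn_k=T$, the inequalities of Pinsker and Jensen give
$$\psi_t\le\frac1w+\sqrt{\frac{2\varepsilon^2T}{w}}\le\frac12+\frac{\sqrt2}6<\frac34.$$

[**Case 2**] Under action monitoring, take $\varepsilon=\frac16\min\{1,\sqrt{(\ln w)/T}\}$. Data processing and joint convexity give
$$\mathrm{kl}(\psi_t,1/w)\le\frac1w\sum_k\mathrm{KL}(P_k\|P_0)\le4\varepsilon^2T\le\frac{\ln w}9.$$
But $\mathrm{kl}(3/4,1/w)>(\ln w)/9$: for $w=2$ the left side exceeds $0.13$, and for $w\ge3$ it is at least $\frac34\ln w-\ln2$. Since $\mathrm{kl}(\cdot,1/w)$ increases on $[1/w,1]$, we get $\psi_t<3/4$. □

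## 5 Related work

The problem, and the view of skill as the ability to imitate, come from [Archibald and Shoham, 2011]. Later work estimates execution skill from observed play [Archibald and Nieves-Rivera, 2024]. Our strategy forms no such estimate. Safe opponent exploitation [Ganzfried and Sandholm, 2015] also risks past gains, but it protects the value of the unrestricted game rather than the unknown value $v(x)$.

Our loss is an instance of the regret studied in imprecise bandits [Kosoy, 2024] and robust online decision making [Appel and Kosoy, 2025], where each hypothesis confines an adversary to a convex set of distributions. A related framework appears in [Chen and Rakhlin, 2025]. These settings are more general than ours, and their upper bounds involve dimensions or estimation complexities of the hypothesis class. We know of no earlier $O(\sqrt T)$ bound with an absolute constant for all nested families. Opportunistic approachability [Bernstein *et al.*, 2014; Marinov *et al.*, 2026] also adapts to an unknown restriction on the opponent. There the restriction applies to his observed actions, while here it applies to mixtures that are never observed.

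Several ingredients of our strategy have precedents. Aspirations that track past payoffs appear in [Karandikar *et al.*, 1998] and [Cho and Matsui, 2005]. A ladder resembles a posted price that is accepted below an unknown threshold [Kleinberg and Leighton, 2003]. Tuning a bonus to $T/w$ in order to remove a logarithm is the idea behind the MOSS algorithm [Audibert and Bubeck, 2009]. Bounding each chain at its last use follows the analysis of regret balancing [Abbasi-Yadkori *et al.*, 2020], whose guarantee grows with the number of candidates. The step we add is Lemma 4.4, which lets an entire chain of hypotheses count as one candidate.

## 6 Conclusion

We have shown that a player can be protected from hustling at a cost that does not depend on the size of the game. With payoffs in $[0,1]$ and ordered skills, aiming slightly above her own average payoff costs at most $5.5\sqrt T$ in expectation over $T$ rounds. For width $w\le T$, the optimal worst-case cost is of order $\sqrt{wT}$ under payoff monitoring and $\sqrt{T\log(2w)}$ under action monitoring.

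Our upper and lower bounds agree only up to constant factors, and the best constant remains open. It would also be useful to handle changing skill without a known bound on the change, and to find a counterpart of the ladder for games that are not zero-sum.

## References

[Abbasi-Yadkori *et al.*, 2020] Y. Abbasi-Yadkori, A. Pacchiano, and M. Phan. Regret balancing for bandit and RL model selection. arXiv:2006.05491, 2020.

[Appel and Kosoy, 2025] A. Appel and V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.

[Archibald and Nieves-Rivera, 2024] C. Archibald and D. Nieves-Rivera. Estimating agent skill in continuous action domains. *Journal of Artificial Intelligence Research*, 80:27–86, 2024.

[Archibald and Shoham, 2011] C. Archibald and Y. Shoham. Hustling in repeated zero-sum games with imperfect execution. In *Proceedings of IJCAI*, 2011.

[Audibert and Bubeck, 2009] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *Proceedings of COLT*, 2009.

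[Auer *et al.*, 2002] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

[Bernstein *et al.*, 2014] A. Bernstein, S. Mannor, and N. Shimkin. Opportunistic approachability and generalized no-regret problems. *Mathematics of Operations Research*, 39(4), 2014.

[Besbes *et al.*, 2014] O. Besbes, Y. Gur, and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. In *Proceedings of NIPS*, 2014.

[Bowling and Veloso, 2004] M. Bowling and M. Veloso. Existence of multiagent equilibria with limited agents. *Journal of Artificial Intelligence Research*, 22, 2004.

[Cesa-Bianchi and Lugosi, 2006] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[Chen and Rakhlin, 2025] F. Chen and A. Rakhlin. Decision making in changing environments: robustness, query-based learning, and differential privacy. arXiv:2501.14928, 2025.

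[Cho and Matsui, 2005] I.-K. Cho and A. Matsui. Learning aspiration in repeated games. *Journal of Economic Theory*, 124(2), 2005.

[Freund and Schapire, 1999] Y. Freund and R. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29:79–103, 1999.

[Ganzfried and Sandholm, 2015] S. Ganzfried and T. Sandholm. Safe opponent exploitation. *ACM Transactions on Economics and Computation*, 3(2), 2015.

[Karandikar *et al.*, 1998] R. Karandikar, D. Mookherjee, D. Ray, and F. Vega-Redondo. Evolving aspirations and cooperation. *Journal of Economic Theory*, 80(2), 1998.

[Karatzas and Shreve, 1991] I. Karatzas and S. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, second edition, 1991.

[Kleinberg and Leighton, 2003] R. Kleinberg and T. Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. In *Proceedings of FOCS*, 2003.

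[Kosoy, 2024] V. Kosoy. Imprecise multi-armed bandits. arXiv preprint, 2024.

[Marinov *et al.*, 2026] T. V. Marinov, M. Mohri, P. Okoroafor, J. Schneider, and J. Zimmert. Efficient opportunistic approachability. arXiv:2602.21328, 2026.
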